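# A Short Primal Proof of Exactness for the Convex Relaxation of Neural Network Training

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of a theorem of Zohrizadeh, Kheirandishfard, Alimo, Kamangar, and Madani: with enough regularization, their convex relaxation of neural network training is exact and does not increase the loss. We observe that the constraint slacks of the relaxation range over a fixed cone, so they can all be multiplied by a common factor. At an optimal solution, one derivative with respect to this factor shows that the slacks are zero. The proof needs no auxiliary problem, Lagrange multipliers, or duality. It covers every depth, every initial point, all positive regularization coefficients, and all differentiable convex decompositions of the activations.**

## I. Introduction

Training a neural network is a non-convex problem, because weights multiply layer outputs and activations are nonlinear. The Convex-NN method of Zohrizadeh et al. [1] replaces both relations by convex inequalities. A solution of the relaxed problem need not describe an actual network, so the method adds a regularization term centered at an initial point. The main theorem of [1] states that, once this term has a large enough weight, every optimal solution obeys the network equations and fits the data at least as well as the initial point.

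The proof in [1] is a dual argument. It introduces an auxiliary non-convex problem, derives a backward recursion for the Lagrange multipliers of a minimizer, and finds their limits by induction. It then uses their signs and diagonal dominance to certify the relaxation. It is natural to ask whether exactness can be read from the relaxed problem itself.

### A. Contributions

We prove the theorem by differentiating along a single feasible curve. The curve keeps the weights and biases fixed, scales all slacks by one factor, and recomputes the layers. Along it, the regularizer splits into a linear price on the slacks and a distance to the initial point. For a large regularization weight, the gradients of the distance and of the normalized loss are too small to balance the linear price, so the slacks must vanish.

The only tools are the chain rule and a fact about convex functions of one variable, proved below. We assume no strict convexity, no Lipschitz condition, and no bound on the biases.

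### B. Notation

We write $\mathcal I_n=\{1,\dots,n\}$. The $i$-th row and $j$-th column of a matrix $a$, both regarded as column vectors, are $a_{i*}$ and $a_{*j}$. The sum of all entries of $a$ is $\Sigma[a]$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean (Frobenius) inner product and norm, $\circ$ is the entrywise product, and $\mathbf 1_m$ is the all-ones vector. Scalar functions and inequalities act entrywise, and $\dot\varphi$ is the derivative of $\varphi$.

## II. Problem Formulation

Fix inputs $x^1\in\mathbb R^{n_0\times m}$ and labels $y\in\mathbb R^{n_L\times m}$. A network with $L$ layers has weights $w^l\in\mathbb R^{n_l\times n_{l-1}}$, biases $b^l\in\mathbb R^{n_l}$, and activations $h^l$. Its training problem is

$$
\begin{aligned}
\text{minimize}\quad&\|z^L-y\|^2 &&&&\text{(1a)}\\
\text{subject to}\quad&z^l=w^lx^l+b^l\mathbf 1_m^\top, && l\in\mathcal I_L, &&\text{(1b)}\\
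&x^{l+1}=h^l(z^l), && l\in\mathcal I_{L-1}. &&\text{(1c)}
\end{aligned}
$$

Given $(w,b)$, equations (1b)–(1c) determine $(x,z)$ by a forward pass. The resulting value of (1a) is the training loss $g(w,b)$.

As in [1], each activation comes with a decomposition $h^l=p^l-q^l$, where $p^l,q^l:\mathbb R\to\mathbb R$ are convex and differentiable. Their derivatives are needed to define the regularizer, and nothing else is assumed about them.

## III. Related Work

The relaxation, the regularizer, and Theorem 1 are due to [1]. So is the comparison with the initial point that opens our proof. Madani et al. [2], [3] proved related theorems for quadratically constrained quadratic programs, also through an auxiliary problem and estimates of its multipliers.

Our argument follows the classical exact penalty principle that a linear price on infeasibility dominates a function of smaller slope [4], [5, Prop. 2.4.3]. Cui, He, and Pang [6] and Jin, Wang, and Chen [7] developed exact penalties for layered networks. The closest argument known to us is that of Liu, Liu, and Chen [8, Lemma 9]. They eliminate the activation slacks of a leaky ReLU network by descent directions, one layer at a time, under a condition linking the penalty coefficients of different layers. Lage, Wong, and Ehrhardt [9] proved exactness of a penalized epigraph relaxation for fixed weights and convex Lipschitz activations.

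In [6]–[9], the penalty vanishes whenever the network equations hold. The regularizer of [1] also contains a distance to the initial point, whose weight grows as fast as the price on the slacks. We therefore have to show that this distance has a small gradient at the solution. None of the results cited in this section is used in our proofs.

## IV. Exactness of Convexified Neural Networks

### A. Convex Relaxation

The relaxation of [1] adds scalar variables $W^l_{ii},X^l_{jj}$ for $l\in\mathcal I_L$, $i\in\mathcal I_{n_l}$, $j\in\mathcal I_m$, and matrices $u^{l+1}\in\mathbb R^{n_l\times m}$ for $l\in\mathcal I_{L-1}$. It replaces (1b)–(1c) by

$$
\begin{aligned}
&W^l_{ii}+X^l_{jj}\pm2(z^l_{ij}-b^l_i)\ge\|w^l_{i*}\pm x^l_{*j}\|^2, &&\text{(2a)}\\
&W^l_{ii}\ge\|w^l_{i*}\|^2,\qquad X^l_{jj}\ge\|x^l_{*j}\|^2, &&\text{(2b)}\\
&\tfrac12(u^{l+1}+x^{l+1})\ge p^l(z^l),\qquad \tfrac12(u^{l+1}-x^{l+1})\ge q^l(z^l). &&\text{(2c)}
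\end{aligned}
$$

**Definition 1.** *The slacks $\sigma=(\alpha,\beta,e,s,t)$ of a point $(w,b,z,x,u,W,X)$ are defined by*

$$
\begin{aligned}
z^l&=w^lx^l+b^l\mathbf 1_m^\top+e^l, &&\text{(3a)}\\
x^{l+1}&=h^l(z^l)+s^l-t^l, &&\text{(3b)}\\
u^{l+1}&=p^l(z^l)+q^l(z^l)+s^l+t^l, &&\text{(3c)}\\
W^l_{ii}&=\|w^l_{i*}\|^2+\alpha^l_i,\qquad X^l_{jj}=\|x^l_{*j}\|^2+\beta^l_j. &&\text{(3d)}
\end{aligned}
$$

Conversely, any triple $(w,b,\sigma)$ determines a unique point, by evaluating (3) layer by layer from $x^1$. We may thus use $(w,b,\sigma)$ as coordinates. After expanding the square in (2a), the constraints (2) become

$$
2|e^l_{ij}|\le\alpha^l_i+\beta^l_j,\qquad \alpha,\beta,s,t\ge0. \tag{4}
$$

These conditions define a cone in $\sigma$ and do not involve $(w,b)$.

### B. Regularization

Fix an arbitrary initial point $(\check w,\check b)$ with forward pass $(\check x,\check z)$, where $\check x^1=x^1$. Fix also positive constants $\mu^l_z,\mu^l_p,\mu^l_q$. The regularizer is

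$$
\begin{aligned}
r={}&\sum_{l\in\mathcal I_L}\mu^l_z\Big(\sum_iW^l_{ii}-2\langle w^l,\check w^l\rangle+\|\check w^l\|^2+\sum_jX^l_{jj}-2\langle x^l,\check x^l\rangle+\|\check x^l\|^2\Big)\\
&+\sum_{l\in\mathcal I_{L-1}}\mu^l_p\Big(\Sigma\big[\tfrac12(u^{l+1}+x^{l+1})-p^l(\check z^l)\big]-\langle\dot p^l(\check z^l),z^l-\check z^l\rangle\Big)\\
&+\sum_{l\in\mathcal I_{L-1}}\mu^l_q\Big(\Sigma\big[\tfrac12(u^{l+1}-x^{l+1})-q^l(\check z^l)\big]-\langle\dot q^l(\check z^l),z^l-\check z^l\rangle\Big).
\end{aligned}
$$

For $\eta>0$, the *regularized relaxation* is

$$
\text{minimize}\quad\|z^L-y\|^2+\eta\, r\qquad\text{subject to (2)}. \tag{5}
$$

This is problem (9) of [1], with layer and row indices written so that the dimensions agree. We have also subtracted the constants involving $p^l(\check z^l)$ and $q^l(\check z^l)$. This changes no minimizer and makes $r$ vanish at the initial point, as in [1, Eq. (14)].

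For a differentiable convex function $\varphi$, let

$$
D_\varphi(z,a)=\varphi(z)-\varphi(a)-\dot\varphi(a)(z-a)\ge0
$$

be its Bregman distance [10]. Substituting (3) into the regularizer gives $r=S+P$, where

$$
\begin{aligned}
S&=\sum_{l\in\mathcal I_L}\mu^l_z\big(\Sigma[\alpha^l]+\Sigma[\beta^l]\big)+\sum_{l\in\mathcal I_{L-1}}\big(\mu^l_p\Sigma[s^l]+\mu^l_q\Sigma[t^l]\big),\\
P&=\sum_{l\in\mathcal I_L}\mu^l_z\big(\|w^l-\check w^l\|^2+\|x^l-\check x^l\|^2\big)+\sum_{l\in\mathcal I_{L-1}}\Sigma\big[\mu^l_pD_{p^l}(z^l,\check z^l)+\mu^l_qD_{q^l}(z^l,\check z^l)\big].
\end{aligned}
$$

Every summand of $P$ is nonnegative, and $S$ is linear in $\sigma$. Let $\mu$ be the smallest of the constants $\mu^l_z,\mu^l_p,\mu^l_q$. By (4), at every feasible point $S\ge0$ and

$$
\text{each entry of }\sigma\text{ has absolute value at most }S/\mu. \tag{6}
$$

Since $p^l$ and $q^l$ may have affine pieces, a small Bregman distance need not force $z^l$ to be near $\check z^l$. It does force the derivatives to be close, which is all we need.

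**Proposition 1.** *Let $\varphi:\mathbb R\to\mathbb R$ be convex and differentiable, and let $a\in\mathbb R$. For every $\varepsilon>0$ there is $\gamma>0$ such that $D_\varphi(z,a)<\gamma$ implies $|\dot\varphi(z)-\dot\varphi(a)|<\varepsilon$.*

*Proof.* Put $D=D_\varphi(\cdot,a)$. Its derivative $\dot\varphi-\dot\varphi(a)$ is continuous, nondecreasing, and zero at $a$. Hence the set $\{|\dot D|\ge\varepsilon\}$ consists of at most two closed half-lines, and on each of them $D$ is smallest at the endpoint $c$. We have $D(c)>0$, because $D\ge0$ and $\dot D(c)\ne0$. Any $\gamma>0$ below these endpoint values works. □

We can now prove the main theorem of [1].

**Theorem 1.** *There is $\eta_0$ such that, for all $\eta\ge\eta_0$, every optimal solution $(w,b,z,x,u,W,X)$ of (5) satisfies (1b)–(1c) and $g(w,b)\le g(\check w,\check b)$.*

*Proof.* Let $\check g=g(\check w,\check b)$. The point with coordinates $(\check w,\check b,0)$ is feasible and has objective value $\check g$. Every optimal solution therefore obeys

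$$
\|z^L-y\|^2+\eta S+\eta P\le\check g. \tag{7}
$$

It suffices to show that $S=0$. Then $\sigma=0$ by (6), equations (3a)–(3b) reduce to (1b)–(1c), and (7) gives $g(w,b)\le\check g$.

Write the objective as $\eta(S+\Phi)$, where $\Phi(w,x,z)=P+\eta^{-1}\|z^L-y\|^2$. The gradient $\nabla\Phi$ with respect to $(x,z)$ has the blocks

$$
2\mu^l_z(x^l-\check x^l),\qquad \mu^l_p\big(\dot p^l(z^l)-\dot p^l(\check z^l)\big)+\mu^l_q\big(\dot q^l(z^l)-\dot q^l(\check z^l)\big),\qquad 2\eta^{-1}(z^L-y).
$$

By (7), $\|z^L-y\|^2\le\check g$ and each summand of $P$ is at most $\check g/\eta$. Applying Proposition 1 to each of the finitely many Bregman distances, we obtain

$$
w^l\to\check w^l,\qquad\dot h^l(z^l)\to\dot h^l(\check z^l),\qquad\nabla\Phi\to0 \tag{8}
$$

as $\eta\to\infty$, uniformly over optimal solutions.

Now take an optimal solution with coordinates $(w,b,\sigma)$. By (4), the point with coordinates $(w,b,\tau\sigma)$ is feasible for every $\tau>0$. Let $\delta$ denote the derivative along this curve at $\tau=1$. Equations (3a)–(3b) give

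$$
\delta x^1=0,\qquad\delta z^l=w^l\,\delta x^l+e^l,\qquad\delta x^{l+1}=\dot h^l(z^l)\circ\delta z^l+s^l-t^l.
$$

For large $\eta$, the coefficients of this finite linear recursion are bounded by (8), and its additive terms are controlled by (6). Thus $\|(\delta x,\delta z)\|\le CS$, with $C$ independent of $\eta$ and of the solution.

The objective along the curve is smallest at $\tau=1$, and $\delta S=S$ by linearity. Therefore

$$
0=\delta(S+\Phi)=S+\langle\nabla\Phi,(\delta x,\delta z)\rangle\ge\big(1-C\|\nabla\Phi\|\big)\,S.
$$

By (8), the factor in parentheses is positive for all large $\eta$. Hence $S=0$. □

Theorem 1 neither asserts nor uses the existence of an optimal solution. Because the biases are not regularized, we check separately that the statement is never vacuous.

**Proposition 2.** *Problem (5) has an optimal solution for every $\eta>0$.*

*Proof.* Take a minimizing sequence satisfying (7). Along it, $w,x,\sigma,z^L$ are bounded. By (3a), so are $b^L$ and all differences $z^l-b^l\mathbf 1_m^\top$. Pass to a subsequence on which each remaining bias is bounded or tends to $\pm\infty$.

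Suppose $b^l_i\to+\infty$, so that $z^l_{ij}\to+\infty$ for every $j$. Since $P$ is bounded, convexity forces $D_{p^l}(\cdot,\check z^l_{ij})$ and $D_{q^l}(\cdot,\check z^l_{ij})$ to vanish on $[\check z^l_{ij},\infty)$. Thus $h^l$ is affine on this half-line. It is in fact constant there, because $h^l(z^l_{ij})$ is bounded by (3b). Replace the coordinate $b^l_i$ throughout the sequence by one fixed number, large enough to keep $z^l_{ij}\ge\check z^l_{ij}$ for all $j$. This leaves $x$, the other rows of $z$, and the objective unchanged. The case $b^l_i\to-\infty$ is symmetric.

We obtain a bounded minimizing sequence of triples $(w,b,\sigma)$. The objective is continuous and the cone (4) is closed, so any limit point is optimal. □

### C. Sequential Regularized Relaxation

The algorithm of [1] solves (5) repeatedly, taking each solution as the next initial point. By Theorem 1, the iterates satisfy the network equations and have nonincreasing loss, provided that $\eta$ exceeds the threshold of each round. That threshold may depend on the current initial point.

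The curve in the proof never moves $(w,b)$. Theorem 1 therefore remains valid under any further constraints on the weights and biases alone that the initial point satisfies. Constraints on the outputs, such as those in the experiments of [1], are not part of the theorem, either here or in [1].

## V. Example

A small instance shows that a lower bound on $\eta$ is necessary. Take $L=1$, $x^1=(1,-1)$, $y=(2,-2)$, $\check w=\check b=0$, and $\mu^1_z=1$. Put $d=(e_1-e_2)/2$. For a given $d$, the least value of $S$ allowed by (4) is $2|d|$. After minimizing over the bias, problem (5) reduces to

$$
\underset{w,\,d}{\text{minimize}}\quad 2(w+d-2)^2+\eta\,(w^2+2|d|).
$$

The unique solution is $(w,d)=(1,\,1-\eta/2)$ for $0<\eta<2$, and $(w,d)=(4/(2+\eta),\,0)$ for $\eta\ge2$. The relaxation is thus exact precisely when $\eta\ge2$.

## VI. Conclusion

We gave an elementary proof that the regularized relaxation of [1] is exact and does not increase the training loss. In slack coordinates, its feasible set is a cone, and its regularizer is a linear price plus a distance to the initial point. Exactness then follows from one stationarity equation, obtained by scaling all slacks together.

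## References

[1] F. Zohrizadeh, M. Kheirandishfard, S. R. Alimo, F. Kamangar, and R. Madani, "Convex relaxation for training neural networks," manuscript. Available: https://www.ocf.berkeley.edu/~madani/paper/neural_networks.pdf

[2] R. Madani, M. Kheirandishfard, J. Lavaei, and A. Atamtürk, "Penalized semidefinite programming for quadratically-constrained quadratic optimization," arXiv:2004.14328, 2020.

[3] R. Madani, M. Ashraphijuo, M. Kheirandishfard, and A. Atamtürk, "Parabolic relaxation for quadratically-constrained quadratic programming – Part II: Theoretical and computational results," arXiv:2208.03625, 2022.

[4] W. I. Zangwill, "Non-linear programming via penalty functions," *Management Science*, vol. 13, pp. 344–358, 1967.

[5] F. H. Clarke, *Optimization and Nonsmooth Analysis*. Wiley, 1983.

[6] Y. Cui, Z. He, and J.-S. Pang, "Multicomposite nonconvex optimization for training deep neural networks," *SIAM Journal on Optimization*, vol. 30, 2020.

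[7] L. Jin, X. Wang, and X. Chen, "Nonconvex nonsmooth multicomposite optimization and its applications to recurrent neural networks," arXiv:2506.17884, 2025.

[8] W. Liu, X. Liu, and X. Chen, "An inexact augmented Lagrangian algorithm for training leaky ReLU neural network with group sparsity," arXiv:2205.05428, 2022.

[9] C. Lage, H. S. Wong, and M. Ehrhardt, "Taming nonconvexity with epigraph lifting," arXiv:2610.16429, 2026.

[10] L. M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics*, vol. 7, pp. 200–217, 1967.
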